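# The Logarithmic Cost of Many Tail States in a One-Dimensional Imaginary Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a fluctuation of an imaginary potential on the line must be to support $n$ tail states instead of one. We measure a potential $U$ by $W=\frac12\int|U|^2$ and an eigenvalue by its depth $|\epsilon|^{1/2}\,\mathrm{dist}(\epsilon,[0,\infty))$. The least $W$ that produces $n$ eigenvalues of depth at least $s$ is proved to be $s[2\ln n-2\ln\ln n+O(1)]$, whereas for real potentials it is proportional to $n$. The underlying counting bound holds for every complex square-integrable potential and is sharp up to a constant factor. We also find the exact leading cost of a fixed number of high-energy states with a common imaginary part and with close but resolved real parts.

&nbsp;

The far tails of the spectrum of a disordered system are controlled by the cheapest configuration of the disorder that creates a state at the required energy [1]. Izyumov and Simons [2] carried this idea over to a particle in an imaginary white-noise potential. In one dimension they found that an eigenvalue $x+iy$ with $|y|\ll x$ costs $\alpha|y|\sqrt x$, where $\alpha\approx3.744$. Their optimal potential has an unusual structure: it is a smooth bump, which amplifies the wave, superposed on a grating, which reflects it. Later work treated other tail regimes and developed a field theory of the tails [3].

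Only the grating is tuned to the energy of the state. The bump amplifies all neighboring energies as well, so a second tail state might be much cheaper than the first. The aim of this letter is to determine how the cost grows with the number of states.

We consider
$$
\hat H=-\frac{d^2}{dt^2}+U(t),\qquad W=\frac12\int|U|^2\,dt<\infty ,
\tag{1}
$$
on the whole line. The model of Ref. [2] has $U=iV$ with $V$ real, and gives a configuration the weight $e^{-W/\gamma}$, where $\gamma$ is the disorder strength. To an eigenvalue $\epsilon=x+iy$ we assign the *depth*
$$
\sigma(\epsilon)=|\epsilon|^{1/2}\,\mathrm{dist}(\epsilon,[0,\infty)),
$$
which is asymptotic to $|y|\sqrt x$ when $|y|\ll x$. For $s>0$, let $N(s)$ count the eigenvalues with $\sigma\ge s$, with algebraic multiplicity. Let $W_n(s)$ be the infimum of $W$ subject to $N(s)\ge n$.

For real $U$ there is no economy of scale. The sharp inequality $\sum_j|\epsilon_j|^{3/2}\le\frac38W$ [4] gives $W_n(s)=\frac83ns$, a value approached by $n$ distant wells. For complex $U$, Frank [5], following Davies and Nath [6], proved that each eigenvalue obeys $\sigma\le W$. Frank, Laptev, Lieb and Seiringer [7] proved that, for $\theta>0$,
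$$
\sum_{|y_j|\ge\theta x_j}|\epsilon_j|^{3/2}\le C(1+2/\theta)^2\,W .
\tag{2}
$$
There are also bounds on sums over all eigenvalues [5,8]. Their weights tend to zero as $x\to\infty$ at fixed depth, so they do not bound $N(s)$. In the other direction, an imaginary step has far more eigenvalues than Weyl's law suggests [9,10], a failure of locality discussed in Ref. [11]. In our variables, Theorem 4 of Cuenin [10] shows that $N(s)$ can be as large as $e^{cW/s}$ for some $c>0$. We know of no earlier upper bound on $N(s)$ in terms of $W/s$.

We prove three statements. Throughout, $C$ and $c$ denote positive constants, which are absolute except that in the proof of (III) they may depend on $n$ and on the family considered.

**(I)** *For every complex $U\in L^2(\mathbb R)$ and every $s>0$,*
$$
N(s)\le C\,\frac Ws\,e^{W/2s}.
\tag{3}
$$

**(II)** *For every $s>0$ and all sufficiently large $w$, there is a real, bounded, compactly supported $V$ with $W\le ws$ for which $U=iV$ has at least $c\,we^{w/2}$ distinct eigenvalues of depth at least $s$. They can be placed in an arbitrarily narrow sector about the positive axis.*

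Together these give
$$
W_n(s)=s\,[\,2\ln n-2\ln\ln n+O(1)\,],\qquad n\to\infty,
\tag{4}
$$
whether one minimizes over imaginary potentials or over all complex ones.

**(III)** *Fix $n\geq1$. Let $\eta\to0^+$, and let $x_1,\dots,x_n\to1$ with $|x_i-x_j|/\eta\to\infty$ for $i\ne j$. If real potentials $V_\eta\in L^2$ are such that $U=iV_\eta$ has eigenvalues $x_j+i\eta+o(\eta)$, $j=1,\dots,n$, then $\liminf W/\eta\ge\alpha_n$, where*
$$
\alpha_n=\int_{-1}^1\frac{4n\,dJ}{1+2n(1-J^2)}
=4\sqrt{\frac{2n}{2n+1}}\,\ln\!\big(\sqrt{2n}+\sqrt{2n+1}\big).
\tag{5}
$$
*There is such a family with $W/\eta\to\alpha_n$.*

By scaling, $n$ states with a common imaginary part $y>0$ and with $y\ll|x_i-x_j|\ll x$ therefore cost $\alpha_n y\sqrt x$. Here $\alpha_1=\alpha$, while $\alpha_2\approx5.165$, $\alpha_3\approx6.030$ and $\alpha_{10}\approx8.60$.

All three proofs use the amplitudes of the two counter-propagating waves. Write $\epsilon=\zeta^2$ with $\zeta=k+i\kappa$ and $\kappa>0$, and set $p=-iU/2\zeta$. The substitution
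$$
\psi=e^{-i\zeta t-\int^tp}(u+v),\qquad \psi'=-i\zeta\, e^{-i\zeta t-\int^tp}(u-v)
$$
turns $\hat H\psi=\epsilon\psi$ into
$$
u'=-pv,\qquad v'=(2i\zeta+2p)v+pu .
\tag{6}
$$
For integrable $U$ we take the solution with $(u,v)\to(1,0)$ at $-\infty$. Up to a nonvanishing factor, $a(\zeta)=u(+\infty)$ is the Jost function. Its zeros $\zeta_j$ in the upper half-plane give the eigenvalues $\zeta_j^2$, with their algebraic multiplicities.

We begin with (I). Its core is the inequality
$$
\sum_j\,[h(\zeta_j)-s]_+\le Cs\,e^{W/2s},\qquad
h(\zeta)=\tfrac23\,\mathrm{Im}\,\zeta^3=2k^2\kappa-\tfrac23\kappa^3 .
\tag{7}
$$
The weight $h$ is that of the Zakharov–Faddeev trace formula [12], versions of which are known for complex potentials [13]. We will move this formula from the real axis onto a level curve of $h$ and let it evolve in $t$, in the manner of the nonlinear Plancherel identity [14].

The scaling $U(t)\to r^2U(rt)$ multiplies $h$, $\sigma$ and $W$ by $r^3$, so in proving (7) we may set $s=1$. We may also take $U$ smooth and compactly supported. Indeed, convergence of potentials in $L^2$ implies norm-resolvent convergence, and hence convergence of any finite set of discrete eigenvalues with multiplicity.

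Introduce
$$
Q=|u|^2+|v|^2,\qquad X(t)=\int_{-\infty}^t|U|^2,\qquad m(t)=\int_{-\infty}^te^{-2(t-t')}|U(t')|\,dt' .
$$
From Eq. (6),
$$
Q'=(4\,\mathrm{Re}\,p-4\kappa)|v|^2+2\,\mathrm{Re}\,[(\bar p-p)v\bar u].
\tag{8}
$$
Hence $Q'\le-4\kappa|v|^2+4|p||v|\sqrt Q\le|p|^2Q/\kappa$, and so $Q\le\exp(X/4\kappa|\zeta|^2)$. We insert this in
$$
v(t)=\int_{-\infty}^te^{2i\zeta(t-t')}\,p\,(u+2v)\,dt' .
\tag{9}
$$
Young's inequality gives $\int_{-\infty}^t|U|m\le X/2$. For $\kappa\ge1$ we thus obtain
$$
|v|\le\frac{\sqrt5\,m}{2|\zeta|}\,e^{X/8|\zeta|^2},\qquad
|u-1|\le\frac{\sqrt5\,X}{8|\zeta|^2}\,e^{X/8|\zeta|^2}.
$$
Integration by parts in Eq. (9) gives the usual expansions as $\zeta\to\infty$, uniformly for $\kappa\ge0$ and bounded $t$:
$$
v=\frac{U}{4\zeta^2}+O(\zeta^{-3}),\qquad
u=1+\frac{i}{8\zeta^3}\int_{-\infty}^tU^2+O(\zeta^{-4}).
\tag{10}
$$

Now fix $t$ and a complex number $b$, and consider $f(\zeta)=u+bv/\zeta$, which is analytic for $\zeta\neq0$. The estimates above show that
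$$
f=1+f_3\zeta^{-3}+O(\zeta^{-4}),\qquad |f_3|\le\tfrac18X+\tfrac14|bU|,
$$
and that
$$
|f-1|\le e^{L/|\zeta|^2}-1\quad(\kappa\ge1),\qquad L=1+X+3|b|m .
\tag{11}
$$

Put $z=\frac23\zeta^3$. The region $\{h>1,\ \kappa>0\}$ has two components, and $z$ maps each conformally onto the half-plane $\mathrm{Im}\,z>1$. Their boundaries form the curve $k^2=1/(2\kappa)+\kappa^2/3$. Let $\Gamma$ be the part of this curve with $\kappa\le1$, whose two branches approach the real axis. Let $\Gamma'$ be the rest, whose branches approach the rays $\arg\zeta=\pi/3$ and $2\pi/3$.

On $\Gamma$ we have $2\kappa|\zeta|^2\ge1$ and $\kappa=O(|\zeta|^{-2})$. Integrals are understood as limits over $|\zeta|\le R$. On $\Gamma$, terms $\mathrm{Re}(\mathrm{const}/\zeta^3)$ cancel between $\zeta$ and $-\bar\zeta$ up to an integrable remainder. We claim that
$$
2\pi\sum_{f(\zeta)=0,\ \kappa>0}[h(\zeta)-1]_+\le\int_\Gamma\ln|f|\,|dz|+C\big(|f_3|+L^{3/2}\big).
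\tag{12}
$$

In either component, $f=1+2f_3/3z+O(|z|^{-4/3})$ has finitely many zeros $z_j$. Dividing out their Blaschke factors and applying Cauchy's theorem to the logarithm gives
$$
\int_{\mathrm{Im}\,z=1}\ln|f|\,|dz|=2\pi\sum_j(\mathrm{Im}\,z_j-1)+\tfrac{2\pi}3\,\mathrm{Im}f_3 .
$$
After adding the two identities, it remains to bound the integral over $\Gamma'$ from above. By Eq. (11), the portion with $|\zeta|\le2\sqrt L$ contributes at most $CL^{3/2}$.

Beyond that radius, $|f-1|<1/3$ on and between the two branches of $\Gamma'$, so $\ln f$ is analytic there. Moving outward, $dz=-|dz|$ on the right branch and $dz=|dz|$ on the left. Cauchy's theorem therefore replaces the two integrals by integrals of $\ln f\,dz$ over the connecting arcs $|\zeta|=2\sqrt L$ and $|\zeta|=R$. The first is $O(L^{3/2})$, and the second is at most $C|f_3|+o(1)$. This proves (12).

The decisive step is a bound on the growth of $Q$ whose rate is *the same at every point of $\Gamma$*. At a point $t$ where $U=U_1+iU_2\ne0$, choose
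$$
\delta=\frac1{2(1+X)^2},\qquad \mu=\frac{|U|^2}{2(1-\delta)},\qquad b=-\frac{iU_1}{\mu}.
$$
We have
$$
4\,\mathrm{Re}\,p=\frac{2(U_2k-U_1\kappa)}{|\zeta|^2},\qquad
\bar p-p=\frac{iU_1}\zeta-\frac{\kappa\bar U}{|\zeta|^2}.
$$
With these, Eq. (8) gives the identity
$$
\begin{aligned}
Q'-\mu\,(Q-|f|^2)={}&\left[\frac{2U_2k}{|\zeta|^2}-\mu+\frac{U_1^2}{\mu|\zeta|^2}-4\kappa\right]|v|^2\\
&-\frac{2\kappa}{|\zeta|^2}\Big(U_1|v|^2+\mathrm{Re}\,(\bar Uv\bar u)\Big).
\end{aligned}
$$
Since $2|U_2|/|\zeta|\le\mu+U_2^2/(\mu|\zeta|^2)$, the square bracket is at most $2(1-\delta)/|\zeta|^2-4\kappa$. On $\Gamma$ this is at most $-4\delta\kappa$. The last term is at most $2\sqrt2\,\kappa|U||v|\sqrt Q/|\zeta|^2$. Maximizing over $|v|$, dividing by $Q$, and using $1-r\le-\ln r$, we find
$$
(\ln Q)'\le\mu\,\big(\ln Q-\ln|f|^2\big)+\frac{\kappa|U|^2}{2\delta|\zeta|^4}
\qquad\text{on }\Gamma .
\tag{13}
$$

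Define
$$
\Phi(t)=\int_\Gamma\ln Q\,|dz| .
$$
Equations (6) and (10) give $(\ln Q)'=\mathrm{Re}(iU^2/4\zeta^3)+O(|\zeta|^{-4})$, locally uniformly in $t$. We may therefore differentiate under the symmetrized integral.

Now integrate (13) over $\Gamma$. The factor $\kappa|\zeta|^{-4}$ is integrable. The left side of (12) is nonnegative, so (12) bounds $\int_\Gamma\ln|f|\,|dz|$ from below. Moreover, $\mu\le|U|^2$ and $|b|\le2/|U|$, so $|f_3|\le L$ and $\mu L^2\le C[(1+X)^2|U|^2+m^2]$. We arrive at
$$
\Phi'\le\mu\,\Phi+C\big[(1+X)^2|U|^2+m^2\big].
\tag{14}
$$
Where $U=0$ we have $Q'\le0$, and (14) holds with $\mu=0$.

Our choice of $\delta$ ensures that $X/2\le\int_{-\infty}^t\mu\le(X+1)/2$. The source in (14) has a bounded integral against $e^{-X/2}$. For its first term this follows from $|U|^2dt=dX$. For its second term, since $X$ is nondecreasing, $e^{-X/4}m$ is at most the convolution of $e^{-2t}\mathbf 1_{t>0}$ with $e^{-X/4}|U|$. Young's inequality then gives
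$$
\int e^{-X/2}m^2\,dt\le\frac14\int e^{-X/2}|U|^2\,dt\le\frac12 .
$$
As $\Phi$ vanishes to the left of the support of $U$, Gronwall's inequality yields
$$
\Phi(t)\le Ce^{X(t)/2}.
\tag{15}
$$

Applying (15) across the whole potential would give twice the exponent we need, so we approach the middle from both sides. Place the origin where $X(0)=W$, and let tildes refer to the reflected potential $U(-t)$. By Eq. (6), $u(t)\tilde u(-t)-v(t)\tilde v(-t)$ is independent of $t$, and for large $t$ it equals $a$. Hence $|a|^2\le Q(0)\tilde Q(0)$, and
$$
\int_\Gamma\ln|a|\,|dz|\le\tfrac12\big[\Phi(0)+\tilde\Phi(0)\big]\le Ce^{W/2}.
$$
Inequality (12), with $b=0$ and $t$ to the right of the support, now proves (7).

To deduce (3), put $w=W/s$. Because $\sigma\le W$ [5], we may assume $w\ge1$. Every eigenvalue counted by $N(s)$ has $|\epsilon|^{3/2}\ge s$. By (2), at most $Cw^2$ of them satisfy $|y|\ge x/\sqrt w$. For each of the others,
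$$
h=\int_0^{|y|}\mathrm{Re}\sqrt{x+ir}\;dr\ge|y|\sqrt x\ge s\,(1+1/w)^{-1/4}\ge s\Big(1-\frac1{4w}\Big).
$$
Apply (7) at the level $s'=s(1-1/2w)$. Each of these eigenvalues contributes at least $s/4w$ to the sum, while $W/2s'\le(w+1)/2$. There are therefore at most $Cwe^{w/2}$ of them, which completes the proof of (I).

We turn next to the construction of cheap potentials. The separation of scales used in Ref. [2] leads to coupled-wave equations [15], and we need it in a rigorous form for several gratings at once. Let $g,q\in L^1\cap L^2$ be real. Let $k_1,\dots,k_n\to1$ as $\eta\to0$, with $|k_i-k_j|/\eta\to\infty$ for $i\neq j$, and set
$$
V_\eta(t)=\eta\Big[g(\eta t)+2q(\eta t)\sum_{j=1}^n\cos2k_jt\Big].
\tag{16}
$$
By the Riemann–Lebesgue lemma,
$$
W/\eta\to\int\big(\tfrac12g^2+nq^2\big)\,d\tau .
\tag{17}
$$
In Eq. (6) put $U=iV_\eta$, $\tau=\eta t$, $\zeta=k_j+\eta\lambda/2$ and $v=e^{2ik_jt}\hat v$. The coefficients of the resulting system, apart from the constant $i\lambda$, are dominated by a fixed integrable function of $\tau$. They converge weakly in $L^1$ to those of
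$$
\frac{du}{d\tau}=-\frac q2\,\hat v,\qquad \frac{d\hat v}{d\tau}=(i\lambda+g)\hat v+\frac q2\,u .
\tag{18}
$$

Let $D(\lambda)=u(+\infty)$ for the solution of (18) that starts from $(1,0)$. For $\mathrm{Im}\,\lambda>0$, the $r$th term of the Volterra series for $a$ is a sum of integrals of products of $r$ coefficients against bounded kernels independent of $\eta$. Each term therefore converges, and it is bounded by $K^r/r!$ with $K$ independent of $\eta$. It follows that $a(k_j+\eta\lambda/2)\to D(\lambda)$, locally uniformly by Vitali's theorem.

The same series shows that $D\to1$ as $\lambda\to i\infty$, so $D\not\equiv0$. By Hurwitz's theorem, *each zero $\lambda$ of $D$ in the upper half-plane produces, for every $j$, an eigenvalue*
$$
\epsilon=k_j^2+\eta\lambda+o(\eta).
\tag{19}
$$

For (II) we take $n=1$ and $k_1=1$, and build a long amplifier between two short, weak mirrors. Let $g=2$ on $[0,\ell]$, and let $q=\sqrt\beta$ on $[-1/\beta,0]$ and on $[\ell,\ell+1/\beta]$. Both functions vanish elsewhere. We choose
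$$
\ell=\frac{w-3}2,\qquad 4\beta=e^{\ell-6}.
$$
The integral in (17) equals $2\ell+2=w-1$. Each mirror has the transfer matrix
$$
T=\exp\begin{pmatrix}0&-1/(2\sqrt\beta)\\ 1/(2\sqrt\beta)&i\lambda/\beta\end{pmatrix},
$$
for which $T_{12}=-T_{21}$. Thus $D=T_{11}^2-T_{21}^2\,e^{(i\lambda+2)\ell}$. Uniformly in $|\lambda|\le\beta$,
$$
T_{11}=1+O(1/\beta),\qquad
2\sqrt\beta\,T_{21}=\int_0^1e^{i\lambda r/\beta}\,dr+O(1/\beta).
$$
For large $w$ we can therefore write $(T_{21}/T_{11})^2=e^{\chi(\lambda)}/4\beta$ on this disc, with $\chi$ analytic and $|\chi|\le2$. The equation $D=0$ becomes
$$
\lambda=\frac{2\pi l}{\ell}+i\Big(1+\frac{6+\chi(\lambda)}\ell\Big),\qquad l\in\mathbb Z .
$$

For each $|l|\le\beta\ell/4\pi$, Rouché's theorem gives a solution within $3/\ell$ of the point $2\pi l/\ell+i(1+6/\ell)$. These discs are disjoint and lie in $\mathrm{Im}\,\lambda\ge1+3/\ell$. We obtain at least $\beta\ell/4\pi\ge c\,we^{w/2}$ distinct zeros.

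For fixed $w$ and small enough $\eta$, Eq. (19) turns these zeros into distinct eigenvalues of depth at least $\eta$, all arbitrarily close to $1$. At the same time $W\le w\eta$. Rescaling $\eta$ to $s$ proves (II).

The optimal fluctuation in (III) is a single bump shared by $n$ gratings. In Eq. (16) take $k_j=\sqrt{x_j}$ and
$$
g=\frac{4n}{\cosh^2\tau+2n},\qquad q=\frac{2\cosh\tau}{\cosh^2\tau+2n}.
\tag{20}
$$
These satisfy $g+q\cosh\tau=2$. Consequently, at $\lambda=i$ the system (18) is solved by
$$
u=\exp\Big(-\frac12\int_{-\infty}^\tau q(\tau')\,e^{\tau'}d\tau'\Big),\qquad \hat v=e^\tau u .
$$
Since $qe^\tau\to4$ at $+\infty$, we have $D(i)=0$, and Eq. (19) supplies the $n$ eigenvalues. Moreover, $\frac12g^2+nq^2=g$, and the substitution $J=\tanh\tau$ gives $\int g\,d\tau=\alpha_n$. For $n=1$, Eq. (20) is the profile found in Ref. [2].

It remains to show that no other real $V$ does better. We use Prüfer-type variables and the near-orthogonality of different frequencies, an idea familiar from the study of embedded eigenvalues [16]. We may assume that $W=O(\eta)$.

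Write the eigenvalues as $\zeta_j^2$, with $k_j=\mathrm{Re}\,\zeta_j\to1$ and $2\,\mathrm{Im}\,\zeta_j=\eta+o(\eta)$. From the $j$th eigenfunction form $(u,v)$ as in Eq. (6), and set
$$
J_j=\frac{|v|^2-|u|^2}{Q},\qquad \omega_j=\frac{2v\bar u}{Q},\qquad |\omega_j|^2=1-J_j^2 .
$$
The Hartman–Wintner theorem [17] implies that, for an $L^2$ potential, a decaying solution satisfies $\psi'/\psi\to\pm i\zeta_j$ as $t\to\pm\infty$. Hence $J_j$ runs from $-1$ to $1$. Equation (6) gives
$$
J_j'=(2\,\mathrm{Re}\,p-2\kappa)|\omega_j|^2+2\,\mathrm{Re}\,[(\mathrm{Re}\,p+iJ_j\,\mathrm{Im}\,p)\,\omega_j].
$$
Here $p=V/2\zeta_j$. Writing $E_j=|V||\omega_j|+\eta|\omega_j|^2$, we therefore have, uniformly in $t$,
$$
\begin{aligned}
J_j'&=V\big(|\omega_j|^2+\mathrm{Re}\,\omega_j\big)-\eta|\omega_j|^2+o(1)E_j,\\
\omega_j'&=2ik_j\omega_j+O\big(|V|+\eta|\omega_j|\big).
\end{aligned}
\tag{21}
$$
Integrating the first equation over any finite interval gives
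$$
\tfrac12\eta\|\omega_j\|_2^2\le2+3\|V\|_2\|\omega_j\|_2
$$
on that interval. Since $\|V\|_2^2=O(\eta)$, it follows that $\int E_j\,dt=O(1)$ over the whole line.

Now introduce
$$
\Lambda_j=\frac4{1+2n|\omega_j|^2},\qquad G_0=\sum_j\Lambda_j|\omega_j|^2,\qquad G=G_0+\sum_j\Lambda_j\,\mathrm{Re}\,\omega_j .
$$
Each $\Lambda_j$ is a function of $J_j$ alone. By Eqs. (5) and (21), and the inequality $VG\le V^2/2\eta+\eta G^2/2$,
$$
\begin{aligned}
\alpha_n=\sum_j\int\Lambda_jJ_j'\,dt&=\int(VG-\eta G_0)\,dt+o(1)\\
&\le\frac W\eta+\frac\eta2\int(G^2-2G_0)\,dt+o(1).
\end{aligned}
\tag{22}
$$
The non-oscillating part of $G^2$ is controlled by the Cauchy–Schwarz inequality:
$$
G_0^2+\frac12\sum_j\Lambda_j^2|\omega_j|^2\le\sum_j\Lambda_j^2|\omega_j|^2\Big(n|\omega_j|^2+\frac12\Big)=2G_0 .
$$
The rest of $G^2$ is a linear combination of the real parts of
$$
\Lambda_i\Lambda_j|\omega_i|^2\omega_j,\qquad
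\Lambda_i\Lambda_j\omega_i\omega_j,\qquad
\Lambda_i\Lambda_j\omega_i\bar\omega_j\ \ (i\ne j).
$$
Each such product $P$ vanishes at $\pm\infty$. By Eq. (21) it obeys $P'=i\Omega P+O(\sum_jE_j)$, with $\Omega=2k_j$, $2k_i+2k_j$ or $2k_i-2k_j$, respectively. Integrating gives $\eta\,|\int P\,dt|\le C\eta/|\Omega|\to0$. Equation (22) thus reduces to $\alpha_n\le W/\eta+o(1)$, and (III) is proved.

Several limitations should be noted. We have not determined the $O(1)$ term in Eq. (4), and our arguments are confined to one dimension. Statement (III) needs the real parts to be resolved. Indeed, $\alpha_n=2\ln 8n+o(1)$ exceeds the unrestricted cost (4) for large $n$. The modes constructed in (II) share their mirrors as well as their amplifier, and this saves the further term $2\ln\ln n$.

Our theorems concern the variational problem, and we have not estimated probabilities at finite disorder. In the usual reading of the optimal fluctuation method, with $\gamma\to0$ at fixed $n$, they predict strong bunching. With $\Delta=\gamma/\sqrt x$, a pair of states as in (III) has weight $\exp(-5.165\,y/\Delta)$, compared with $\exp(-7.487\,y/\Delta)$ for two independent states.

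In summary, a complex square-integrable potential on the line has at most $C(W/s)e^{W/2s}$ eigenvalues of depth at least $s$. For large $W/s$, purely imaginary potentials attain this number up to a constant factor. The cost of $n$ tail states thus grows logarithmically with $n$, because one amplifying region can serve them all. For close but resolved energies the leading cost is exactly $\alpha_ny\sqrt x$, and the constant of Izyumov and Simons is the first member of this sequence.

---

[1] B. I. Halperin and M. Lax, Phys. Rev. **148**, 722 (1966); J. Zittartz and J. S. Langer, *ibid.* **148**, 741 (1966).

[2] A. V. Izyumov and B. D. Simons, Phys. Rev. Lett. **83**, 4373 (1999); cond-mat/9910163.

[3] P. G. Silvestrov, cond-mat/0008118; F. M. Marchetti and B. D. Simons, cond-mat/0110467.

[4] E. H. Lieb and W. Thirring, in *Studies in Mathematical Physics* (Princeton University Press, 1976), p. 269.

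[5] R. L. Frank, Trans. Amer. Math. Soc. **370**, 219 (2018); arXiv:1510.03411. The bound $\sigma\le W$ is Theorem 1.1, with the one-dimensional constant given in Remark (3) after it.

[6] E. B. Davies and J. Nath, J. Comput. Appl. Math. **148**, 1 (2002).

[7] R. L. Frank, A. Laptev, E. H. Lieb and R. Seiringer, Lett. Math. Phys. **77**, 309 (2006), Theorem 1.

[8] M. Demuth, M. Hansmann and G. Katriel, J. Funct. Anal. **257**, 2742 (2009); S. Bögli, arXiv:2111.03938; S. Bögli and S. Petpradittha, arXiv:2510.02288.

[9] S. Bögli and F. Štampach, J. Spectr. Theory **11**, 1391 (2021).

[10] J.-C. Cuenin, Commun. Math. Phys. **392**, 951 (2022); arXiv:2102.12706, where the step estimate is also credited independently to A. Stepanenko.

[11] J.-C. Cuenin and R. L. Frank, arXiv:2409.11285.

[12] V. E. Zakharov and L. D. Faddeev, Funct. Anal. Appl. **5**, 280 (1971). For its use with $L^2$ potentials, see P. Deift and R. Killip, Commun. Math. Phys. **203**, 341 (1999).

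[13] O. Safronov, arXiv:0903.2267; E. Korotyaev, arXiv:1909.08454.

[14] T. Tao and C. Thiele, *Nonlinear Fourier Analysis*, arXiv:1201.5129.

[15] H. Kogelnik and C. V. Shank, J. Appl. Phys. **43**, 2327 (1972).

[16] A. Kiselev, Y. Last and B. Simon, Commun. Math. Phys. **194**, 1 (1998).

[17] P. Hartman and A. Wintner, Amer. J. Math. **77**, 45 (1955).
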